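# On Genetic Algorithms and 2-armed Gaussian Bandits: A Conservation Law for Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

We run a genetic algorithm on the 2-armed Gaussian bandit, the problem originally offered as its justification, and determine what it can achieve. The algorithm uses Boltzmann selection, with preset schedules of population size, selection strength and mutation rate. Its efficiency at a gap $\Delta$ between the means is the ratio of the Lai–Robbins minimal loss to its own loss. We characterize all attainable efficiency curves. For any one gap there is a genetic algorithm of efficiency 1, so Holland's optimal allocation of trials can be realized. However, efficiency integrated against $d\Delta/\Delta$ never exceeds 4, and without mutation it never exceeds 3. Both constants are sharp.

## Contents

1. Introduction
2. Populations and Bandits
3. Expected loss for any genetic algorithm
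4. Lower bounds on the loss
5. Optimal genetic algorithms
6. Conservation of efficiency
7. Previous analyses of selection and bandits
8. Discussion and Conclusions

## 1 Introduction

In the 2-armed bandit problem a player divides $m$ pulls between two sources of random payoffs, trying to waste few of them on the source with the lower mean. Holland [2] used this problem to motivate genetic algorithms. For Gaussian payoffs of unit variance whose means differ by $\Delta$, he concluded that the apparently worse arm should receive about $2\ln m/\Delta^2$ pulls. He then argued that reproduction in proportion to fitness allocates trials in much this way. Lai and Robbins [3] later proved that $2\ln m/\Delta^2$ is the least possible number of wasted pulls when the means are unknown, and that one strategy attains it for all $\Delta$ at once.

Macready and Wolpert [1] criticized Holland's derivation, and found that a "genetic-algorithm-like" strategy performs poorly. That strategy samples both arms equally and then commits to one. It has no population, no reproduction and no mutation. Our question is what happens when these are put back: how many pulls must a genetic algorithm itself waste?

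The answer lies between the two positions. A genetic algorithm can meet Holland's figure, including the constant, at any one chosen gap. It cannot do so at two gaps. More generally, it has a fixed total amount of efficiency to distribute over the possible scales of the gap.

Section 2 explains the result informally. Section 3 defines the algorithms and reduces their analysis to a deterministic problem, which Section 4 solves. Section 5 constructs algorithms that attain the resulting bound. Section 6 derives the conservation law. We compare with earlier work in Section 7 and list open problems in Section 8.

Readers interested mainly in the conclusions can read the definitions in Section 3.1 and then Theorems 1–4. The central step in the proofs is Lemma 3.

## 2 Populations and Bandits

An individual in our population carries a single gene, which names an arm. It pulls that arm once, receives a payoff $p$, and has offspring in proportion to $e^{\lambda p}$. This is Boltzmann selection [4]. Exponentials are the only continuous fitness scalings unaffected by adding a constant to every payoff, so they are the natural choice when the means are unknown. Offspring may mutate to the other arm. With one gene, crossover plays no role.

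Such an algorithm keeps no record of past payoffs. The number of carriers of an arm serves both as the evidence for that arm and as the rate at which it is sampled.

To see what this costs, measure time by the accumulated selection strength $\tau=\sum\lambda$. Suppose one arm is rare, and that if the arms were equally good it would receive $n(\tau)\ln m\,d\tau$ pulls during $d\tau$.

- If the rare arm is worse by $\Delta$, selection thins it by the factor $e^{-\Delta\tau}$. It then wastes $\ln m\int n(\tau)e^{-\Delta\tau}d\tau$ pulls.
- If it is very slightly better, payoff noise extinguishes it with probability about $m^{-2/V}$, where $V=\int d\tau/n(\tau)$. This costs about $m$ pulls, so we need $V\le2$.

Efficiency at the gap $\Delta$ requires $n(\tau)$ to be small for $\tau$ of order $1/\Delta$, and this uses up part of the budget $V\le 2$. Gaps of different scales use different parts of it.

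This picture assumes weak selection and a rare arm, and it is only motivation. We shall prove that it nevertheless gives the exact answer, even when strong selection and repeated mutation are allowed.

## 3 Expected loss for any genetic algorithm

### 3.1 Notational preliminaries

The arms $\alpha$ and $\beta$ have independent Gaussian payoffs of variance 1, with means differing by $\Delta>0$. We write $L=\ln m$. Asymptotic notation refers to $m\to\infty$, and $C,c_0,c_1$ denote positive constants independent of $m$.

**Definition 1** A *genetic algorithm* specifies, for each $m$, population sizes $N_1,\dots,N_T$ summing to $m$, selection strengths $\lambda_t\ge0$, and mutation rates $\nu_t\in[0,1/2]$ for $t<T$.

Let $x_t$ be the fraction of generation $t$ carrying $\beta$, with $x_1=1/2$. Each individual $i$ pulls its arm, receives $p_i$, and has fitness $e^{\lambda_tp_i}$. Let $y_t$ be the share of the total fitness held by carriers of $\beta$. The next generation is drawn by any randomized rule that sees the payoffs only through the normalized fitnesses and is unbiased:

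$$E(x_{t+1}\mid\text{history through the payoffs of generation }t)=(1-2\nu_t)y_t+\nu_t. \tag{1}$$

We assume throughout that

$$\sum_t\nu_t=o(L). \tag{2}$$

Roulette-wheel sampling with independent mutations satisfies (1), and so do the usual low-variance samplers. We shall see shortly that (2) is no restriction for large populations.

**Definition 2** The *loss* $B_m(\Delta)$ is the expected number of pulls of the worse arm, when each arm is equally likely to be the worse one. The algorithm is *consistent* if $B_m(\Delta)=m^{o(1)}$ for every $\Delta>0$. Its *loss coefficient* and *efficiency* are

$$c(\Delta)=\limsup_{m\to\infty}\frac{B_m(\Delta)}{L},\qquad \mathrm{eff}(\Delta)=\frac{2}{\Delta^2c(\Delta)}.$$

Each $B_m$ is continuous, so these functions are measurable. By [3], every consistent strategy, genetic or not, has $\mathrm{eff}\le1$.

We treat two cases together, using a kernel $k$ and a constant $\kappa$:

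| Case | $k(s)$ | $\kappa$ |
|---|---|---|
| mutation allowed | $e^{-s}$ | $2$ |
| no mutation (all $\nu_t=0$) | $1/(1+e^s)$ | $\pi^2/8$ |

**Definition 3** A *growth profile* is a measurable function $n:(0,\infty)\to(0,\infty]$ with $\int_0^\infty d\tau/n(\tau)\le\kappa$. Its loss curve is

$$c_n(\Delta)=\int_0^\infty n(\tau)\,k(\Delta\tau)\,d\tau .$$

Finally, for $a\ge0$ define

$$\varphi_a(x)=\frac{xe^{-a}}{1-x+xe^{-a}} .$$

This map lowers the log-odds of $x$ by $a$. It is increasing and convex on $[0,1]$, and

$$\varphi_a\circ\varphi_b=\varphi_{a+b},\qquad xe^{-a}\le\varphi_a(x)\le\frac{xe^{-a}}{1-x}. \tag{3}$$

### 3.2 Expected losses

Let $\mathcal F_t$ be the history up to the formation of generation $t$. Write each payoff as its mean plus a standard normal noise $Z_i$. If the mean of $\alpha$ exceeds that of $\beta$ by $u\ge0$, then

$$y_t=\varphi_{\lambda_tu}(y_t^0),\qquad\text{where}\quad y_t^0=\frac{\sum_{i\text{ carries }\beta}e^{\lambda_tZ_i}}{\sum_ie^{\lambda_tZ_i}} .$$

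The noises are exchangeable, so $E(y_t^0\mid\mathcal F_t)=x_t$.

**Definition 4** The *orbit* of a deterministic sequence of gaps $u_t\ge0$ is

$$X_1=\tfrac12,\qquad X_{t+1}=(1-2\nu_t)\varphi_{\lambda_tu_t}(X_t)+\nu_t .$$

We write $X_t^\Delta$ for the orbit of the constant sequence $u_t=\Delta$.

Orbits lie in $(0,1/2]$, and $X_t^\Delta$ is nonincreasing in $\Delta$. When $\beta$ is the worse arm, Jensen's inequality and induction give $Ex_t\ge X_t^\Delta$. The same argument applies with the arms exchanged. Hence:

**Lemma 1** *Every genetic algorithm has $B_m(\Delta)\ge\sum_tN_tX_t^\Delta$.*

In particular $B_m(\Delta)\ge\sum_tN_{t+1}\nu_t$. So if $\min_tN_t\to\infty$, then (2) holds automatically unless the efficiency is zero at every gap.

### 3.3 The price of consistency

A run of bad luck can make a slightly better arm look worse, by an amount that varies from generation to generation. A consistent algorithm must make every such run improbable. The next lemma expresses this in terms of orbits. It also allows a set $J$ of strongly selected generations in which one lucky individual does the damage, at negligible cost in probability.

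**Lemma 2** *Consider a consistent genetic algorithm, and fix $U,\lambda_0>0$. For each $m$ let $u_t\in[0,U]$ be gaps with orbit $X_t$, and let $J$ be a set of generations in which $\lambda_t\ge\lambda_0$. Suppose that*

$$\sum_tN_tX_t=O(L),\qquad\sum_{t\in J}\sqrt{N_t}=o(L).$$

*Then*

$$\liminf_{m\to\infty}\frac1{2L}\sum_{t\notin J}N_tX_t(1-X_t)u_t^2\ge1 .$$

**Proof:** Fix $\varepsilon\in(0,1/4)$ and $\delta\in(0,1)$. Put $v_t=u_t/(1-2\varepsilon)$ for $t\notin J$, and $v_t=0$ for $t\in J$.

*Change of measure.* Let $P$ be the law under which $\alpha$ and $\beta$ have means $0$ and $\delta$. Let $Q$ be the law under which their means in generation $t$ are

$$x_t(v_t+\delta)\qquad\text{and}\qquad\delta-(1-x_t)(v_t+\delta).$$

Under $Q$, arm $\alpha$ is better by $v_t$. Define

$$K=\tfrac12\sum_tN_tx_t(1-x_t)(v_t+\delta)^2,\qquad S=\sum_tN_tx_t .$$

Then $dP/dQ=e^{-W-K}$, where $W$ is the sum over all pulls of the shift in mean times the noise. The squared shifts sum to $2K$, so $E_Qe^{\varepsilon W-\varepsilon^2K}=1$. Hölder's inequality, applied to

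$$e^{-\varepsilon(K+\delta S)}=\big(e^{-(1+\varepsilon)\delta S-W-K}\big)^{\varepsilon/(1+\varepsilon)}\big(e^{\varepsilon W-\varepsilon^2K}\big)^{1/(1+\varepsilon)},$$

gives

$$E_Qe^{-\varepsilon(K+\delta S)}\le\big(E_Pe^{-(1+\varepsilon)\delta S}\big)^{\varepsilon/(1+\varepsilon)}\le\exp\Big(-\frac{\varepsilon L}{1+\varepsilon}+o(L)\Big). \tag{4}$$

The last step uses $P(S\le m/2)\le4B_m(\delta)/m$ and consistency.

*Reduction to the orbit.* Let $\bar K$ and $\bar S$ be the values of $K$ and $S$ with $X_t$ in place of $x_t$. Bounding $x(1-x)$ by its tangent at $X_t\le1/2$ gives deterministic numbers $g_t\ge0$ such that

$$\varepsilon(K+\delta S)\le\varepsilon(\bar K+\delta\bar S)+\sum_tg_t(x_t-X_t).$$

We claim that

$$E_Q\exp\Big(-\sum_tg_t(x_t-X_t)\Big)\ge e^{-o(L)}. \tag{5}$$

Together, (4) and (5) give $\bar K+\delta\bar S\ge L/(1+\varepsilon)-o(L)$. We have $\bar S=O(L)$ and $(v_t+\delta)^2\le v_t^2+(4U+1)\delta$. Letting $\delta\to0$ and then $\varepsilon\to0$ therefore proves the lemma.

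*Proof of (5).* Put $\rho_t=\varphi_{\lambda_tu_t}(X_t)/X_t$ and $H_t=X_t+\varepsilon$. Define

$$h_T=0,\qquad h_t=(1-2\nu_t)\rho_t(g_{t+1}+h_{t+1}),$$

$$\psi_t(x)=(1-x/H_t)_+\,e^{-h_t(x-X_t)},\qquad\Psi_t(x)=e^{-g_t(x-X_t)}\psi_t(x).$$

Both functions are products of nonnegative, nonincreasing convex functions. They are therefore nonincreasing and convex. We first show that, for $z\geq0$,

$$0\le y\le\rho_tz\quad\Longrightarrow\quad\Psi_{t+1}\big((1-2\nu_t)y+\nu_t\big)\ge e^{-\nu_t/\varepsilon}\psi_t(z). \tag{6}$$

We may assume that $z\le H_t$ and $y=\rho_tz$. The argument of $\Psi_{t+1}$ is then

$$x'=X_{t+1}+(1-2\nu_t)\rho_t(z-X_t),$$

so the exponential factors in $\Psi_{t+1}(x')$ and $\psi_t(z)$ agree. The quantity $1-x'/H_{t+1}$ is affine in $z$. It is nonnegative at $z=H_t$, and at $z=0$ it equals

$$1-\frac{\nu_t}{H_{t+1}}\ge\frac{\varepsilon}{\nu_t+\varepsilon}\ge e^{-\nu_t/\varepsilon}.$$

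This proves (6). Next we show that

$$E_Q\big(\Psi_{t+1}(x_{t+1})\mid\mathcal F_t\big)\ge\pi_t\,e^{-\nu_t/\varepsilon}\psi_t(x_t), \tag{7}$$

where $\pi_t=1$ for $t\notin J$ and $\pi_t=e^{-C\sqrt{N_t}}$ for $t\in J$. By (1) and Jensen's inequality, it suffices to prove (7) with $(1-2\nu_t)y_t+\nu_t$ in place of $x_{t+1}$.

Suppose $t\notin J$. For $z\le H_t$ we have

$$1-z\ge(1-2\varepsilon)(1-X_t),\qquad e^{\lambda_tv_t}-1\ge\frac{e^{\lambda_tu_t}-1}{1-2\varepsilon}.$$

Since $\varphi_a(z)=z/[1+(1-z)(e^a-1)]$, it follows that $\varphi_{\lambda_tv_t}(z)\le\rho_tz$. So the conclusion of (6) holds with $y=y_t$ and $z=y_t^0$, trivially so when $y_t^0>H_t$. Jensen's inequality for $\psi_t$ now gives (7).

Suppose $t\in J$. We may assume $x_t<H_t<1$, so some individual carries $\alpha$. Put $r=\sqrt{2\ln(2N_t)}$. Consider the event that this individual has noise at least $r+U+(\ln N_t)/\lambda_0$, while every carrier of $\beta$ has noise at most $r$. The second condition has probability at least $1/2$. The event therefore has probability at least $e^{-C\sqrt{N_t}}$. On it $y_t\le e^{-\lambda_tU}x_t\le\rho_tx_t$, and (6) with $z=x_t$ gives (7).

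Now multiply (7) by $\exp(-\sum_{s\le t}g_s(x_s-X_s))$, take expectations and iterate. Since $\psi_T\le1$, the left side of (5) is at least

$$\frac{2\varepsilon}{1+2\varepsilon}\prod_{t<T}\pi_te^{-\nu_t/\varepsilon}.$$

This is $e^{-o(L)}$ by (2) and the hypothesis on $J$. ∎

## 4 Lower bounds on the loss

A constant sequence $u_t=\Delta$ in Lemma 2 recovers the Lai–Robbins bound. To go further we construct one varying sequence whose cost is covered by a weighted sum of the losses at several gaps.

Fix gaps $\Delta_1<\dots<\Delta_\ell$ and weights $\omega_j>0$, scaled so that

$$\int_0^\infty\Big(\sum_j\omega_jk(\Delta_j\tau)\Big)^{1/2}d\tau=\sqrt{\kappa/2}. \tag{8}$$

The right side is $1$ when mutation is allowed and $\pi/4$ when it is not.

**Definition 5** For $\xi\in(0,1/2]^\ell$ define

$$M_\xi(\tau)=\sum_j\omega_j\varphi_{\Delta_j\tau}(\xi_j),\qquad\Theta(\xi)=\int_0^\infty\sqrt{M_\xi(\tau)}\,d\tau .$$

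In both cases $\varphi_s(\xi_j)\le k(s)$, so $0<\Theta\le1$. The vector $\xi$ will hold the current values of the $\ell$ orbits $X_t^{\Delta_j}$. We shall keep our own orbit below $\sin^2\Theta(\xi)$, checking mutation and selection in turn.

### 4.1 The mutation step

**Lemma 3** *In the case where mutation is allowed, let $\nu\in[0,1/2]$ and $\xi_j'=(1-2\nu)\xi_j+\nu$. Then*

$$\sin^2\Theta(\xi')\ge(1-2\nu)\sin^2\Theta(\xi)+\nu .$$

**Proof:** Mutation is the flow $\dot\xi_j=1-2\xi_j$, run for time $-\frac12\ln(1-2\nu)$. The case $\nu=1/2$ follows by continuity. It is therefore enough to show that, along this flow,

$$(\sin^2\Theta)^{\textstyle\cdot}\ge1-2\sin^2\Theta. \tag{9}$$

Write $z=e^{-a}$ and $D=1-x+xz\le1$. For $x\le1/2$,

$$(1-2x)\varphi_a'(x)=\frac{z(1-2x)}{D^2}\ge\frac{z(1-2x)}D=z-(1+z)\varphi_a(x).$$

Abbreviate $M=M_\xi$ and put $M_0(\tau)=\sum_j\omega_je^{-\Delta_j\tau}$. Summing the last inequality gives

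$$\dot M(\tau)\ge M_0(\tau)-M(\tau)-\sum_j\omega_je^{-\Delta_j\tau}\varphi_{\Delta_j\tau}(\xi_j).$$

By (3), $e^{-2a}\varphi_a(x)\le\varphi_{3a}(x)$. The Cauchy–Schwarz inequality then bounds the last sum by $\sqrt{M(\tau)M(3\tau)}$.

We may differentiate $\Theta$ under the integral sign, because $M\ge(\min_j\xi_j)M_0$ and $|\dot M|\le4M_0$. Using Cauchy–Schwarz again, and then (8), we get

$$2\dot\Theta=\int\frac{\dot M}{\sqrt M}\ge\int\frac{M_0}{\sqrt M}-\Theta-\frac\Theta3\ge\frac{\big(\int\sqrt{M_0}\big)^2}{\Theta}-\frac{4\Theta}3=\frac1\Theta-\frac{4\Theta}3 .$$

Since $\cot s\le1/s-s/3$ on $(0,\pi)$, this gives $\dot\Theta\ge\cot2\Theta$. Multiplying by $\sin2\Theta>0$ proves (9). ∎

### 4.2 The selection step

**Lemma 4** *Let $\lambda\ge0$, $\xi_j'=\varphi_{\lambda\Delta_j}(\xi_j)$ and $0<X\le\min\{1/2,\sin^2\Theta(\xi)\}$. There is a gap $u\in[0,2\Delta_\ell]$ such that*

$$\varphi_{\lambda u}(X)\le\sin^2\Theta(\xi').$$

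*Moreover, if $\eta\in(0,1/2)$ and either $\lambda\le\eta$ or $\max_j\xi_j\le\eta$, then*

$$X(1-X)u^2\le4C_\eta M_\xi(0),\qquad\text{where}\quad C_\eta=\frac{e^{\eta\Delta_\ell}}{(1-\eta)^2}.$$

**Proof:** Write $M=M_\xi$ and define

$$\theta(\tau)=\int_\tau^\infty\sqrt M,\qquad\hat\theta=\min\{\theta,\pi/4\},\qquad v(\tau)=\frac{4\sqrt{M(\tau)}}{\sin2\hat\theta(\tau)} .$$

By (3), $\theta(0)=\Theta(\xi)$ and $\theta(\lambda)=\Theta(\xi')$. The log-odds of $\sin^2\hat\theta(\tau)$ are $2\ln\tan\hat\theta(\tau)$, and they decrease at rate at most $v(\tau)$. Since $X\le\sin^2\hat\theta(0)$, the first inequality holds with $u=\max_{[0,\lambda]}v$.

To bound $u$, factor

$$v=4r\cdot\frac{\theta}{\sin2\hat\theta},\qquad r=\frac{\sqrt M}{\theta}.$$

The factor $\theta/\sin2\hat\theta$ is at most 1 and increases with $\theta$, so it decreases with $\tau$. By (3), $M(\tau+s)\ge e^{-\Delta_\ell s}M(\tau)$. Hence $r\le\Delta_\ell/2$, and $u\le2\Delta_\ell$.

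The same inequality gives $\theta(\tau)\ge e^{-\Delta_\ell\tau/2}\theta(0)$, so $r(\tau)\le e^{\Delta_\ell\tau/2}r(0)$. If $\lambda\le\eta$, it follows that $u^2\le C_\eta v(0)^2$.

Now suppose $\max_j\xi_j\le\eta$. The function $\tilde M(\tau)=\sum_j\omega_j\xi_je^{-\Delta_j\tau}$ satisfies $\tilde M\le M\le\tilde M/(1-\eta)$. It is log-convex, so

$$\tilde r(\tau)=\Big(\int_0^\infty\sqrt{\tilde M(\tau+s)/\tilde M(\tau)}\,ds\Big)^{-1}$$

is nonincreasing. Comparing $r$ with $\tilde r$ gives $r(\tau)\le r(0)/(1-\eta)$ for all $\tau$. Again $u^2\le C_\eta v(0)^2$.

In either case we finish with

$$X(1-X)v(0)^2\le\tfrac14\sin^2\!\big(2\hat\theta(0)\big)\,v(0)^2=4M(0).\qquad∎$$

### 4.3 Finitely many gaps

Consider a consistent genetic algorithm with every $c(\Delta_j)$ finite, and let $\xi^t=(X_t^{\Delta_1},\dots,X_t^{\Delta_\ell})$. We choose gaps $u_t$ recursively so that their orbit satisfies

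$$X_t\le\sin^2\Theta(\xi^t). \tag{10}$$

At $t=1$ this follows from (8) when there is no mutation, and from Lemma 3 with $\nu=1/2$ otherwise. Given (10) at time $t$, take $u_t$ from Lemma 4. That lemma carries the inequality through selection, and Lemma 3 carries it through mutation.

We now check the hypotheses of Lemma 2. By (3), $M_\xi(\tau)\le2e^{-\Delta_1\tau}M_\xi(0)$, so $\Theta(\xi)^2\le8M_\xi(0)/\Delta_1^2$. By Lemma 1,

$$\sum_tN_tM_{\xi^t}(0)\le\sum_j\omega_jB_m(\Delta_j)=O(L). \tag{11}$$

With (10), this gives $\sum_tN_tX_t=O(L)$.

Fix $\eta\in(0,1/2)$ and let

$$J=\{t:\lambda_t>\eta\ \text{ and }\ X_t^{\Delta_1}>\eta\}.$$

In each generation of $J$, selection lowers the orbit $X^{\Delta_1}$ by at least a positive constant. In any generation, mutation raises it by at most $\nu_t$. So $|J|=o(L)$ by (2). Also $\sum_{t\in J}N_t\le B_m(\Delta_1)/\eta=O(L)$. The Cauchy–Schwarz inequality gives $\sum_{t\in J}\sqrt{N_t}=o(L)$.

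Outside $J$ the cost bound of Lemma 4 applies, since $X_t^{\Delta_1}$ is the largest coordinate of $\xi^t$. Lemma 2 and (11) now give

$$1\le2C_\eta\sum_j\omega_jc(\Delta_j).$$

Letting $\eta\to0$ and removing the scaling (8), we obtain:

**Lemma 5** *For every consistent genetic algorithm, every finite set of gaps and all positive weights,*

$$\sum_j\omega_jc(\Delta_j)\ge\frac1\kappa\bigg(\int_0^\infty\Big(\sum_j\omega_jk(\Delta_j\tau)\Big)^{1/2}d\tau\bigg)^2. \tag{12}$$

### 4.4 All gaps

We convert (12) into a growth profile. Komlós's theorem [6] states that any sequence bounded in $L^1(0,\infty)$ has a subsequence whose Cesàro means converge almost everywhere. Apply it to the reciprocals $1/n_i$ of a sequence of growth profiles, and call the limit $1/n$. The limit is unchanged if finitely many terms are dropped. Fatou's lemma and the convexity of $f\mapsto1/f$ therefore show that $n$ is a growth profile with

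$$c_n(\Delta)\le\limsup_ic_{n_i}(\Delta)\qquad\text{for every }\Delta. \tag{13}$$

Take gaps $\Delta_1,\dots,\Delta_\ell$ at which $c$ is finite. Let $\mathcal C$ be the set of vectors $v\in\mathbb R^\ell$ such that some growth profile has $c_n(\Delta_j)\le v_j$ for all $j$. This set is upward closed. It is convex, as one sees by averaging reciprocals, and it is closed by (13).

For positive weights $\omega_j$, consider the profile with

$$\frac1{n(\tau)}\propto\Big(\sum_j\omega_jk(\Delta_j\tau)\Big)^{1/2},\qquad\int\frac{d\tau}{n}=\kappa .$$

For this profile $\sum_j\omega_jc_n(\Delta_j)$ equals the right side of (12). So $\mathcal C$ is nonempty, and

$$\inf_{v\in\mathcal C}\sum_j\omega_jv_j\le\sum_j\omega_jc(\Delta_j).$$

Since $\mathcal C$ lies in the nonnegative orthant, this extends to nonnegative weights. No hyperplane can then strictly separate $(c(\Delta_j))_j$ from $\mathcal C$, so this vector belongs to $\mathcal C$.

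Finally, choose a countable dense subset of the graph $\{(\Delta,c(\Delta)):c(\Delta)<\infty\}$. By (13), a single profile satisfies $c_n\le c$ at all the corresponding gaps. Fatou's lemma shows that $c_n$ is lower semicontinuous, so the inequality holds at every gap. We have proved the first half of the characterization.

**Theorem 1** *In each of the two cases, every consistent genetic algorithm admits a growth profile $n$ such that $c(\Delta)\ge c_n(\Delta)$ for all $\Delta>0$.*

## 5 Optimal genetic algorithms

We now attain every curve $c_n$. We use the *rounding sampler*, in which the number of carriers of $\beta$ is its expected value, rounded randomly and without bias to an adjacent integer.

Baker's stochastic universal sampling [5] implements this without inspecting any genes. It lays the fitnesses end to end and selects parents with equally spaced pointers at a random offset. Offspring keep the order of their parents, so if the carriers of each arm start in one block, they stay in one block. Our only mutation will flip an initial block of the offspring of a single individual.

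### 5.1 A run without mutation

Fix $x_0\in(0,1)$ and a measurable function $n$, bounded below by a positive constant, with

$$V=\int_0^\infty\frac{d\tau}{n(\tau)}<2\arccos^2\sqrt{x_0}. \tag{14}$$

Use the constant selection strength $\lambda=\sqrt{(\ln L)/L}$. Put $T_0=\lceil L^2\rceil$ and $I_t=((t-1)\lambda,t\lambda]$. For $t\le T_0$, let $N_t$ be the least even integer that is at least

$$\min\Big\{L^3,\ \lambda^2L\Big/\int_{I_t}\frac{d\tau}n\Big\}.$$

One last generation uses all the remaining pulls. The first generation is obtained by rounding from the fraction $x_0$.

**Lemma 6** *Suppose $\beta$ is the worse arm. Uniformly for $\Delta$ in any compact subset of $(0,\infty)$, the expected number of pulls of $\beta$ in this run is $O(L^5)$, and it is at most*

$$(1+o(1))\,L\int_0^\infty n(\tau)\varphi_{\Delta\tau}(x_0)\,d\tau .$$

**Proof:** For $t\le T_0$ we have $N_t\ge N_*:=c_0\lambda L\to\infty$. Also

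$$\sum_{t\le T_0}\frac1{N_t}\le\frac{V+o(1)}{\lambda^2L}=o(1). \tag{15}$$

Let $\vartheta(x)=\arcsin\sqrt x$. By (14) we can choose $\eta\in(0,x_0)$ and $d$ with

$$\sqrt{V/2}<d<\vartheta(1-\eta)-\vartheta(x_0).$$

Let $A_t$ be the event that $x_1,\dots,x_t\le1-\eta$, and write $A=A_{T_0}$.

*The better arm survives.* We show that $P(A^c)=o(1/m)$. In generation $t$ define

$$q_t=\frac1{N_t}\sum_iZ_i^2,\qquad G_t=\frac1{N_t}\sum_i\big(1_{\{i\text{ carries }\beta\}}-x_t\big)Z_i=\zeta_t\sqrt{\frac{x_t(1-x_t)}{N_t}} .$$

The $\zeta_t$ are independent standard normals, with an auxiliary one supplied when $x_t\in\{0,1\}$. Outside an event of probability $o(1/m)$, all noises in the first $T_0$ generations satisfy $|Z_i|\le2\sqrt L$, and for all $s\le s'\le T_0$,

$$\sum_{t=s}^{s'}(q_t-2)\le\frac{8L}{N_*},\qquad\sum_{t=s}^{s'}\frac{\lambda\zeta_t}{2\sqrt{N_t}}\le d. \tag{16}$$

This follows from a union bound over $O(L^5)$ events. For the first sum, use $Ee^{(Z^2-2)/4}<1$, which implies $Ee^{N_*(q_t-2)/4}\le1$. The second sum is Gaussian with variance at most $(V+o(1))/(4L)$, and $2d^2>V$.

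Assume these bounds, and put $\gamma=\lambda e^{2\sqrt{\ln L}}=o(1)$. Then

$$|e^{\lambda Z_i}-1-\lambda Z_i|\le\lambda\gamma Z_i^2,\qquad\lambda q_t=O(1),\qquad|G_t|\le\sqrt{q_t}.$$

The average of the $e^{\lambda Z_i}$ is thus $1+O(\lambda\sqrt{q_t}+\lambda\gamma q_t)=1+o(1)$. It follows that

$$y_t^0-x_t=\lambda G_t+O(\lambda\gamma q_t)=o(1).$$

In particular $x_{t+1}-x_t=o(1)$, uniformly in $t<T_0$. When $x_t\in[\eta,1-\eta]$, Taylor expansion gives

$$\vartheta(x_{t+1})-\vartheta(x_t)\le\frac{\lambda\zeta_t}{2\sqrt{N_t}}+C\lambda\gamma q_t-c_1\lambda+\frac C{N_{t+1}} .$$

Here $-c_1\lambda$ comes from applying $\varphi_{\lambda\Delta}$, and the last term comes from rounding. For large $m$ we have $2C\gamma<c_1$. By (15) and (16), $\vartheta$ then rises by at most $d+o(1)$ over any sequence of consecutive steps that all start in $[\eta,1-\eta]$.

Suppose $A$ fails. Consider the steps leading to the first passage above $1-\eta$, starting just after the last earlier visit below $\eta$, or at generation 1 if there is no such visit. They begin at a value at most $x_0+o(1)$, and each starts in $[\eta,1-\eta]$. This contradicts the choice of $d$.

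*The worse arm decays.* Let $R(x)=x/(1-x)$. On $A_t$, if $x_t>0$,

$$R(y_t)=e^{-\lambda\Delta}R(x_t)\,w_\beta/w_\alpha,$$

where $w_\alpha$ and $w_\beta$ are the averages of $e^{\lambda Z_i-\lambda^2/2}$ over the carriers of each arm. Given $\mathcal F_t$, they are independent with mean 1.

There are at least $\eta N_t$ carriers of $\alpha$, so $E(w_\alpha-1)^4\le C/N_t^2$. Jensen's inequality gives $Ew_\alpha^{-2}\le C$. From the identity $1/w=2-w+(w-1)^2/w$ and Cauchy–Schwarz we get

$$E(1/w_\alpha)\le1+C/N_t .$$

Rounding has variance at most $y_t/N_{t+1}$. If it can produce a value at most $1-\eta$, both possible values lie in $[0,1-\eta/2]$, where $R''$ is bounded. Hence

$$E\big(R(x_{t+1})1_{\{x_{t+1}\le1-\eta\}}\mid y_t\big)\le(1+C/N_{t+1})R(y_t).$$

The same holds for the initial rounding. By (15), these bounds multiply to

$$E\big(R(x_t)1_{A_t}\big)\le(1+o(1))R(x_0)e^{-\Delta\lambda(t-1)}.$$

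Since $R\mapsto R/(1+R)$ is concave and vanishes at 0,

$$E(x_t1_A)\le(1+o(1))\,\varphi_{\Delta\lambda(t-1)}(x_0)\qquad(t\le T_0). \tag{17}$$

In particular $P(A,\ x_{T_0}>0)\le N_{T_0}E(x_{T_0}1_A)=o(1/m)$, because $\lambda T_0/L\to\infty$. So the last generation and the event $A^c$ together contribute $o(1)$ expected pulls of $\beta$. This proves the bound $O(L^5)$.

Finally, Cauchy–Schwarz gives $N_t\le(1+o(1))L\int_{I_t}n$. By (3), $\varphi_{\Delta\lambda(t-1)}\le e^{\Delta\lambda}\varphi_{\Delta\tau}$ for $\tau\in I_t$. Multiplying (17) by $N_t$ and summing proves the other bound. ∎

### 5.2 Attaining a growth profile

Let $n$ be a growth profile, and fix a compact interval of gaps. Replace $n$ by $n+\varepsilon$. This makes it bounded below, makes $\int d\tau/n<\kappa$ strict, and raises $c_n(\Delta)$ by at most $\varepsilon/\Delta$.

**The case without mutation.** Apply Lemma 6 with $x_0=1/2$. Condition (14) reads $V<\pi^2/8$, and $\varphi_s(1/2)=k(s)$. The loss is at most $(1+o(1))Lc_n(\Delta)$.

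**The case with mutation.** Fix a small $\nu>0$. The algorithm has three stages.

1. The first generation has $2\lceil\sqrt L\rceil$ individuals and a large constant selection strength $\Lambda$.
2. The second generation is a single individual.
3. Its offspring mutate at rate $\nu$ and begin the run of Lemma 6, with $n/\nu$ in place of $n$.

The run starts with the worse arm at fraction $x_0=\nu$ or $x_0=1-\nu$. Condition (14) holds for both values, since

$$\nu\int\frac{d\tau}n<2\nu\le2\arcsin^2\sqrt\nu\le2\arccos^2\sqrt{x_0}.$$

By the law of large numbers, the probability that the single individual carries the worse arm tends to $\varphi_{\Lambda\Delta}(1/2)$. This probability is decreasing in $\Delta$. We can thus choose $\Lambda$ so that it is eventually below $\nu^3$ throughout our interval of gaps. Lemma 6 and (3) give

$$B_m(\Delta)\le(1+o(1))\Big(\frac1{1-\nu}+\nu\Big)Lc_n(\Delta)+O(\sqrt L).$$

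**Passing to the limit.** Take $\varepsilon$ and $\nu$ small. In either case, for the original profile $n$ and each integer $j$, we obtain an algorithm and a number $m_j$ such that

$$B_m(\Delta)\le\min\big\{L^6,\ (1+1/j)\,L\,(c_n(\Delta)+1/j)\big\}$$

for all $m\ge m_j$ and $\Delta\in[1/j,j]$. Take the $m_j$ increasing, and use the $j$th algorithm when $m_j\le m<m_{j+1}$. This completes the characterization.

**Theorem 2** *In each of the two cases, for every growth profile $n$ there is a consistent genetic algorithm with $c(\Delta)\le c_n(\Delta)$ for all $\Delta>0$. Mutation is needed in at most one generation.*

## 6 Conservation of efficiency

Theorems 1 and 2 reduce questions about attainable efficiency to questions about growth profiles.

### 6.1 A range of gaps

Let $s_0=\int_0^\infty sk(s)\,ds$. This equals $1$ when mutation is allowed and $\pi^2/12$ when it is not. Take a consistent genetic algorithm and its profile $n$ from Theorem 1. Wherever $c(\Delta)$ is finite, Cauchy–Schwarz gives

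$$\frac{s_0^2}{\Delta^4}=\Big(\int_0^\infty\tau k(\Delta\tau)\,d\tau\Big)^2\le c(\Delta)\int_0^\infty\frac{\tau^2k(\Delta\tau)}{n(\tau)}\,d\tau .$$

Consequently

$$\int_0^\infty\mathrm{eff}(\Delta)\frac{d\Delta}\Delta\le\frac2{s_0^2}\int_0^\infty\frac{d\tau}{n(\tau)}\int_0^\infty\Delta\tau^2k(\Delta\tau)\,d\Delta\le\frac{2\kappa}{s_0}.$$

The right side is 4 in the first case and 3 in the second.

For sharpness, fix $0<a<b$ and $\varepsilon\in(0,1)$, and consider

$$n(\tau)=A\tau\max\{1,\ a\tau,\ 1/(b\tau)\}^\varepsilon,\qquad A=\frac{\ln(b/a)+2/\varepsilon}\kappa .$$

Then $\int d\tau/n=\kappa$. For $\Delta\in[a,b]$, the substitution $s=\Delta\tau$ gives

$$c_n(\Delta)\le\frac{As_\varepsilon}{\Delta^2},\qquad s_\varepsilon=\int_0^\infty s\max\{s,1/s\}^\varepsilon k(s)\,ds .$$

By Theorem 2, some consistent algorithm has

$$\mathrm{eff}(\Delta)\ge\frac{2\kappa}{s_\varepsilon\,(\ln(b/a)+2/\varepsilon)}\qquad\text{for all }\Delta\in[a,b].$$

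Let $b/a\to\infty$ and then $\varepsilon\to0$, so that $s_\varepsilon\to s_0$. We arrive at the conservation law.

**Theorem 3** *Every consistent genetic algorithm satisfies*

$$\int_0^\infty\mathrm{eff}(\Delta)\,\frac{d\Delta}\Delta\le4,$$

*and 4 is the best possible constant. The supremum of the efficiencies that can be guaranteed for all $\Delta\in[a,b]$ is $(4+o(1))/\ln(b/a)$ as $b/a\to\infty$. Without mutation, the same statements hold with 3 in place of 4.*

For the strategy of Lai and Robbins the efficiency is identically 1, and this integral is infinite.

### 6.2 A single gap

Fix $\Delta_0$. By Cauchy–Schwarz, every growth profile satisfies

$$c_n(\Delta_0)\ge\frac1{\kappa\Delta_0^2}\Big(\int_0^\infty\sqrt{k(s)}\,ds\Big)^2.$$

Equality holds exactly when $1/n(\tau)$ is almost everywhere proportional to $\sqrt{k(\Delta_0\tau)}$ and has integral $\kappa$. The integral of $\sqrt k$ is $2$ when mutation is allowed and $2\ln(1+\sqrt2)$ when it is not.

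In the first case the extremal profile is

$$n(\tau)=\frac{e^{\Delta_0\tau/2}}{\Delta_0}.$$

Its loss curve is $2/[\Delta_0(2\Delta-\Delta_0)]$ for $\Delta>\Delta_0/2$, and is infinite otherwise. Theorems 1 and 2 now give the following.

**Theorem 4** *For every $\Delta_0>0$ there is a consistent genetic algorithm with $\mathrm{eff}(\Delta_0)=1$. Every such algorithm satisfies*

$$\mathrm{eff}(\Delta)\le\Big(1-\big(1-\Delta_0/\Delta\big)^2\Big)_+\qquad\text{for all }\Delta>0,$$

*and one of them attains equality at every $\Delta$. Without mutation, the largest efficiency attainable at any one gap is*

$$\frac{\pi^2}{16\ln^2(1+\sqrt2)}=0.794\ldots$$

Thus no consistent genetic algorithm is optimal at two gaps. One that is optimal at $\Delta_0$ fails to have loss $O(\ln m)$ at every gap $\Delta\le\Delta_0/2$.

## 7 Previous analyses of selection and bandits

Macready and Wolpert [1] assume that the two payoff distributions are known and only their assignment is hidden. In that setting the greedy strategy is optimal [7]. We have taken the means to be unknown, which is the setting in which Holland's logarithmic allocation is the correct benchmark.

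In this setting the strategy of sampling each arm a preset number of times and then committing has efficiency zero everywhere. To be consistent at arbitrarily small gaps, it must sample more than any constant multiple of $\ln m$ times. It is therefore a pessimistic stand-in for a genetic algorithm. Garivier, Kaufmann and Lattimore [8] give sharp constants for such strategies and their sequential versions.

The closest earlier work known to us is by Rudolph [9]. He compares selection methods with sequential tests on parametric 2-armed bandits, and shows that a local tournament scheme behaves like a sequential test when its population size is suitably adjusted. Harik et al. [10] size populations by a gambler's ruin calculation. Barton and Paixão [11] optimize schedules of population size and selection intensity, with response to selection as the objective. Brandt et al. [12] study how well an evolutionary algorithm and an estimation-of-distribution algorithm identify a best option in a bandit setting. To our knowledge, neither the attainable loss curves of a genetic algorithm nor the attainment of the Lai–Robbins constant by one has been established before.

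Related difficulties are known for other simple rules. Lamberton, Pagès and Tarrès [13] study when linear reward–inaction can converge to the wrong arm. Cesa-Bianchi et al. [14] show that Boltzmann exploration with monotone schedules is suboptimal. Their rule retains the empirical mean of each arm over all past pulls, so it is a different algorithm from ours. Baudry et al. [15] show that logarithmic regret for the gradient bandit algorithm depends on matching its learning rate to the gap.

Several of our tools are classical. Lemma 2 develops the change-of-measure argument of [3]. The coordinate $\arcsin\sqrt x$ is Fisher's angular transformation [16]. Integrals of reciprocal expected population size govern extinction in birth-and-death processes [17].

## 8 Discussion and Conclusions

We have determined the logarithmic losses attainable by genetic algorithms with Boltzmann selection on the 2-armed Gaussian bandit. Reproduction in proportion to fitness can allocate trials optimally, as Holland proposed. Doing so requires mutation, and it is possible at only one gap at a time.

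The conservation law recalls the No Free Lunch theorems [18], though its scope is different. Those theorems constrain all algorithms, averaged over all problems. Theorem 3 constrains one class of algorithms, on a family of problems where another algorithm is optimal throughout.

Our results assume equal variances, Boltzmann selection, schedules fixed in advance, and condition (2). We have not treated the small, frequently mutating populations that (2) excludes. It would be interesting to know whether ranking and tournament selection obey a similar law, and how unequal variances change the constants. Another question is how much feedback is needed to escape the law, for example by letting the population size respond to the observed payoffs.

## References

[1] W.G. Macready, D.H. Wolpert, *On 2-armed Gaussian Bandits and Optimization*, Santa Fe Institute Working Paper 1996-03-009, (1996).

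[2] J.H. Holland, *Adaptation in Natural and Artificial Systems*, University of Michigan Press, (1975).

[3] T.L. Lai, H. Robbins, *Adv. Appl. Math.*, **6**, 4, (1985).

[4] M. de la Maza, B. Tidor, *An analysis of selection procedures with particular attention paid to proportional and Boltzmann selection*, Proc. 5th Int. Conf. on Genetic Algorithms, (1993).

[5] J.E. Baker, *Reducing bias and inefficiency in the selection algorithm*, Proc. 2nd Int. Conf. on Genetic Algorithms, (1987).

[6] J. Komlós, *Acta Math. Acad. Sci. Hungar.*, **18**, 217, (1967).

[7] D. Feldman, *Ann. Math. Statist.*, **33**, 847, (1962).

[8] A. Garivier, E. Kaufmann, T. Lattimore, *On explore-then-commit strategies*, NIPS, (2016).

[9] G. Rudolph, *Reflections on bandit problems and selection methods in uncertain environments*, Proc. 7th Int. Conf. on Genetic Algorithms, (1997).

[10] G. Harik, E. Cantú-Paz, D.E. Goldberg, B.L. Miller, *Evol. Comput.*, **7**, 231, (1999).

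[11] N. Barton, T. Paixão, *Can quantitative and population genetics help us understand evolutionary computation?*, GECCO, (2013).

[12] J. Brandt, B. Hammer, T. Kötzing, J. Sander, *Analysis of search heuristics in the multi-armed bandit setting*, arXiv:2604.08109, (2026).

[13] D. Lamberton, G. Pagès, P. Tarrès, *Ann. Appl. Probab.*, **14**, 1424, (2004).

[14] N. Cesa-Bianchi, C. Gentile, G. Lugosi, G. Neu, *Boltzmann exploration done right*, NIPS, (2017).

[15] D. Baudry, E. Johnson, S. Vary, C. Pike-Burke, P. Rebeschini, *Does stochastic gradient really succeed for bandits?*, NeurIPS, (2025).

[16] R.A. Fisher, *Proc. Roy. Soc. Edinburgh*, **42**, 321, (1922).

[17] D.G. Kendall, *Ann. Math. Statist.*, **19**, 1, (1948).

[18] D.H. Wolpert, W.G. Macready, *IEEE Trans. Evol. Comput.*, **1**, 67, (1997).
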